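# A Horizon-Free Polynomial Bound on the Optimality Gap of Target-Point Abstractions for Linear Systems With Semi-Log-Convex Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Badings et al. (2023) abstract a noisy linear system into a finite Markov decision process whose actions steer the noiseless successor state to fixed target points. Reach-avoid guarantees transfer from this model to the system without error. We ask how far they can lie below what the best controller achieves.

We assume a compact convex input set, a bounded safe region, and i.i.d. noise whose density $f$ makes $\log f(w)+|w|^2/(2\sigma^2)$ convex. This covers every distribution convolved with a Gaussian of covariance $\sigma^2I$. If each feasible noiseless successor is within $\delta$ of an enabled target point, we prove that the loss is at most $120\,\ell^4(\ell+10\|A\|)\,\delta/\sigma$. Here, $A$ is the system matrix, $\ell=L/\sigma+2$, and $L$ bounds the diameters of the safe region and its one-step image. The bound holds for all finite and infinite horizons, and its constant and exponents do not depend on the dimension or the obstacles. Existing bounds scale with the horizon or with an exit time that can be exponential in $1/\sigma^2$.

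If the noise is also sub-Gaussian at scale $\sigma$, and every state in the closed safe region can be steered to an equilibrium with an interior input, the loss is $O(\delta/\sigma^2)$ for fixed geometry. This rate is optimal in every dimension. For nonlinear drift, no exponent independent of the dimension is possible.

## 1. Introduction

**Target-point abstractions.** A reach-avoid problem asks for a controller that drives a stochastic system into a goal region before it meets an obstacle. Badings et al. (2023) solve such problems for linear systems using a finite Markov decision process (MDP). Each action names a *target point*, and it is enabled in a region if every state of that region can make this point its noiseless successor. The next state is then the target point plus noise, wherever in the region the system started.

**Soundness and optimality.** Every policy of this MDP therefore has exactly the same reach-avoid probability on the original system, even over an infinite horizon. However, the abstraction restricts the controller, which must round each intended successor to an enabled target point. This rounding happens at every step, and its cost might accumulate. Without a bound on that cost, a low value on the abstraction says nothing about whether a good controller exists.

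**Long horizons.** Moving the successor by $\delta$ changes its distribution by about $\delta/\sigma$, where $\sigma$ is the noise scale. The standard analysis multiplies this error by the horizon or by an expected exit time. Under Gaussian noise, a controller that stays a fixed distance from the boundary can survive for $\exp(\Omega(1/\sigma^2))$ steps. Optimal controllers sometimes do wait this long, as in Example 1. The standard analysis then requires an exponentially fine grid.

**Problem statement.** We study the following question.

> How much reach-avoid probability can a linear system lose by being restricted to the actions of its target-point abstraction, uniformly over all horizons?

**Mixing trajectories.** For linear dynamics and a convex input set, convex combinations of feasible trajectories are feasible. We write the actual state as a mixture of an optimally controlled reference and an auxiliary state of small weight. All rounding errors are assigned to the auxiliary state, whose only task is to stay bounded. We build it by repeatedly fading from an old copy of a long-lived trajectory to a fresh one. Each copy absorbs errors for only polynomially many steps, which changes its failure probability by a constant factor. Consequently, the expected number of failures during the whole run is bounded by a constant.

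**Contributions.** Our upper bounds assume a compact convex input set, a bounded safe region, and semi-log-convex noise (Assumption 1).

1. We bound the optimality gap by $\delta/\sigma$ times a fixed polynomial in $L/\sigma$ and $\|A\|$, for every matrix $A$, every horizon, and every dimension (Theorem 1).
2. For sub-Gaussian noise and recoverable safe regions, we obtain the rate $\delta/\sigma^2$, with a constant that depends on the geometry (Theorem 2).
3. We show that this rate is optimal, and that Theorem 1 fails for nonlinear drift and for uniform noise (Sect. 6).

The mixtures are only proof devices. The bounds apply to the ordinary optimal policy of the abstraction.

## 2. Foundations and Outline

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. All sets and maps are Borel measurable.

### 2.1 Linear Dynamical Systems

We consider the system
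$$x_{k+1}=Ax_k+Bu_k+q+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U,$$
where $q$ is constant and $\mathcal U$ is nonempty, compact, and convex. We put $\mathcal V=B\mathcal U+q$ and regard $v_k=Bu_k+q\in\mathcal V$ as the input. A controller selects $v_k$ as a function of the history, or equivalently of $x_0,w_0,\dots,w_{k-1}$.

**Assumption 1 (Semi-log-convex noise).** The $w_k$ are i.i.d. with a density $f>0$ such that $\log f(w)+|w|^2/(2\sigma^2)$ is convex, where $\sigma>0$.

**Remark 1 (Admissible distributions).** Let $w=\zeta+\sigma Z$, where $Z$ is standard Gaussian and $\zeta$ is any independent random vector. Then $f(w)e^{|w|^2/(2\sigma^2)}$ is a mixture of exponentials of linear functions, so it is log-convex. The law of $\zeta$ may be unknown, multimodal, or without moments. Student and logistic densities also qualify, since their log-densities have bounded Hessians.

Let $\mathcal X$ be a bounded domain with disjoint goal and critical regions $\mathcal X_G,\mathcal X_C\subseteq\mathcal X$. The *safe region* is $\mathcal X_S=\mathcal X\setminus(\mathcal X_G\cup\mathcal X_C)$, assumed nonempty. A trajectory succeeds within horizon $K\in\mathbb N\cup\{\infty\}$ if it first leaves $\mathcal X_S$ at a finite time $k\le K$ and $x_k\in\mathcal X_G$.

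Let $V_K(x)$ be the supremum of the success probability over all controllers. For finite horizons, it satisfies the Bellman recursion (Summers & Lygeros, 2010)
$$V_k=\mathbb 1_{\mathcal X_G}+\mathbb 1_{\mathcal X_S}U_k,\qquad U_0=0,\qquad U_{k+1}(x)=\max_{v\in\mathcal V}\mathbb E\,V_k(Ax+v+w).\tag{1}$$
We define $U_k$ on all of $\mathbb R^n$. By Lemma 2(i) below, the maximum has a measurable maximizer and $U_k$ is $\|A\|/\sigma$-Lipschitz.

We measure the size of the problem by
$$\mathcal D=A\mathcal X_S+\mathcal V,\qquad L=\max\{\operatorname{diam}\mathcal X_S,\operatorname{diam}\mathcal D\},\qquad \ell=L/\sigma+2.$$

### 2.2 Target-Point Abstractions

We recall the construction of Badings et al. (2023). Partition $\mathcal X$ into finitely many regions, so that $\mathcal X_G$ and $\mathcal X_C$ are unions of regions. The MDP has one state per region and an absorbing state for $\mathbb R^n\setminus\mathcal X$.

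Each of its finitely many actions $a$ has a target point $d_a$. The action is *enabled* in a region if $d_a\in Ax+\mathcal V$ for all $x$ in that region. It leads to the region containing $d_a+w$. We write $Act(x)$ for the actions enabled in the region of $x$, and $\widehat V_K(x)$ for the optimal MDP value of that region. Since every MDP policy can be executed on the system, $\widehat V_K\le V_K$.

**Definition 1 (Resolution).** The abstraction has *resolution* $\delta>0$ if, for all $x\in\mathcal X_S$ and $d\in Ax+\mathcal V$, some $a\in Act(x)$ satisfies $|d_a-d|\le\delta$.

For fully actuated systems, the resolution is proportional to the mesh width.

**Lemma 1.** *Suppose that $\mathcal V$ contains a ball of radius $r$, all regions have diameter at most $h\le r/(1+\|A\|)$, and every point of $\mathcal D$ is within $h$ of a target point. Then the abstraction has resolution*
$$\delta=h+(1+\|A\|)\,h\operatorname{diam}(\mathcal V)/r.$$

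*Proof.* Let $\bar v$ be the center of the ball and put $\theta=(1+\|A\|)h/r$. Given $d=Ax+v$, let $v'=(1-\theta)v+\theta\bar v$. By convexity, $\mathcal V$ contains the ball of radius $\theta r$ around $v'$.

Choose $d_a$ within $h$ of $Ax+v'$. For every $x'$ in the region of $x$, we have $|d_a-Ax'-v'|\le\theta r$, so $a$ is enabled. Finally, $|d_a-d|\le h+\theta\operatorname{diam}\mathcal V$. ∎

If the targets are the region centers, the covering condition holds when $\mathcal D\subseteq\mathcal X$. This can be arranged by padding $\mathcal X$ with critical regions. If time steps are grouped to obtain full actuation, our assumptions and results refer to the grouped system.

### 2.3 Problem Statement

We want to bound the *optimality gap*
$$\mathrm{gap}=\sup_{K\in\mathbb N\cup\{\infty\}}\ \sup_{x\in\mathcal X_S}\big(V_K(x)-\widehat V_K(x)\big).$$
By monotone convergence, $V_\infty=\sup_{K<\infty}V_K$, and likewise for $\widehat V_\infty$. It therefore suffices to treat finite $K\ge1$.

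In Sect. 3, we bound the effect of shifting the noise. Sect. 4 reduces the problem to tracking a reference trajectory, and Sect. 5 gives the main results. Dividing states and inputs by $\sigma$ leaves $A$ and $\ell$ unchanged, so we prove Lemmas 2 and 3 and Theorem 1 with $\sigma=1$.

## 3. Bounds for Shifted Noise

Assumption 1 gives a lower bound on the probability of leaving the safe region in one step. It also ensures that small shifts change probabilities of that size only by a constant factor. Let $p_*=e^{-\ell^2/2}$.

**Lemma 2.** *Under Assumption 1, the following hold for all functions $g$ with values in $[0,1]$.*

*(i) For every $s\in\mathbb R^n$, $|\mathbb E g(w+s)-\mathbb E g(w)|\le|s|/\sigma$.*

*(ii) For every $d\in\mathbb R^n$, $\mathbb P(d+w\notin\mathcal X_S)\ge p_*$.*

*(iii) Let $\tilde w_i=w_i+s_i$ for $i=1,\dots,m$, where $s_i$ is a function of $w_1,\dots,w_{i-1}$ and $|s_i|\le b$. If $\varsigma=b\sqrt m/\sigma\le1/\ell$, then*
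$$\mathbb E g(\tilde w_1,\dots,\tilde w_m)\le e^{\ell\varsigma}\big(\mathbb E g(w_1,\dots,w_m)+\varsigma p_*/\ell\big).$$

*Proof.* Let $\alpha>1$. Applying Assumption 1 to $w-s=\frac1\alpha(w-\alpha s)+(1-\frac1\alpha)w$ gives
$$f(w-s)^\alpha f(w)^{1-\alpha}\le f(w-\alpha s)\,e^{\alpha(\alpha-1)|s|^2/2}.\tag{2}$$
Integrating shows that the Rényi divergence of order $\alpha$ between $w+s$ and $w$ is at most $\alpha|s|^2/2$. The Kullback–Leibler divergence is thus at most $|s|^2/2$, and Pinsker's inequality gives (i).

Next, consider the setting of (iii), with any $\varsigma>0$. The original noise can be recovered recursively from the shifted noise, so $s_i=\tilde s_i(\tilde w_1,\dots,\tilde w_{i-1})$ for some functions $\tilde s_i$ bounded by $b$. The likelihood ratio of the shifted sequence is
$$\Lambda=\prod_{i=1}^m\frac{f(w_i-\tilde s_i(w_1,\dots,w_{i-1}))}{f(w_i)}.$$
Integrating the variables in reverse order and using Eq. (2) gives $\mathbb E\Lambda^\alpha\le e^{\alpha(\alpha-1)\varsigma^2/2}$. Hölder's inequality with $\theta=1/\alpha\in(0,1)$ then yields
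$$\mathbb E g(\tilde w)\le\big(e^{\varsigma^2/(2\theta)}\,\mathbb E g(w)\big)^{1-\theta}.\tag{3}$$

For (ii), let $\pi=\mathbb P(d+w\notin\mathcal X_S)$. As $p_*<1/2$, we may assume $\pi<1/2$. Choose $s$ with $|s|=\varsigma=\ell-3/2>L$. The events $d+w\in\mathcal X_S$ and $d+w+s\in\mathcal X_S$ are disjoint, so $\mathbb P(d+w+s\notin\mathcal X_S)\ge1/2$. Eq. (3) with $m=1$ and $\theta=\varsigma/\ell$ gives
$$\log(1/\pi)\le\tfrac12\ell(\ell-\tfrac32)+\tfrac23\ell\log2\le\ell^2/2.$$

For (iii), again take $\theta=\varsigma/\ell$. The exponential factor in Eq. (3) contributes at most $e^{\ell\varsigma/2}$. By the weighted arithmetic-geometric mean inequality,
$$(\mathbb E g)^{1-\theta}=e^{\ell\varsigma/2}(\mathbb E g)^{1-\theta}p_*^\theta\le e^{\ell\varsigma/2}(\mathbb E g+\theta p_*).\qquad∎$$

## 4. Tracking an Optimal Reference

### 4.1 Tracking Schemes

We compare a state $z_k$, which uses abstract actions, with a reference $x_k$, which uses optimal inputs. The reference ignores its own collisions and may occasionally be relocated.

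**Definition 2 (Tracking scheme).** Fix a finite $K\ge1$ and $z_0\in\mathcal X_S$. Let $\tau$ be the minimum of $K$ and the first time at which $z_k\notin\mathcal X_S$. At each $k<\tau$, a *tracking scheme* selects $x_k\in\mathbb R^n$ and $a_k\in Act(z_k)$ as functions of the past noise, and sets $z_{k+1}=d_{a_k}+w_k$.

Let $c_k=Ax_k+v_k$, where $v_k$ attains $U_{K-k}(x_k)$ in Eq. (1). The *offsets* and *relocations* of the scheme are
$$e_k=d_{a_k}-c_k,\qquad j_0=x_0-z_0,\qquad j_{k+1}=x_{k+1}-(c_k+w_k)\quad(k+1<\tau).$$

The next lemma shows that a bounded offset is paid for only once, however long the run lasts.

**Lemma 3.** *Under Assumption 1, if a tracking scheme satisfies $|e_k|\le\varepsilon\le\sigma/\ell$ for all $k<\tau$, then*
$$V_K(z_0)-\widehat V_K(z_0)\le\frac1\sigma\Big((6\ell+\|A\|)\,\varepsilon+\|A\|\,\mathbb E\sum_{k<\tau}|j_k|\Big).$$

*Proof.* Put $Y_k=U_{K-k}(x_k)$ for $k<\tau$, and $Y_k=\mathbb 1_{\mathcal X_G}(z_\tau)$ for $k\ge\tau$. Set $j_k=0$ for $k\ge\tau$. By Lipschitz continuity,
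$$Y_0\ge V_K(z_0)-\|A\||j_0|.$$
Given the past, the region of $z_{k+1}$ has the MDP transition law of $a_k$. Hence $\widehat V_{K-k}(z_k)$, stopped at $\tau$, is a supermartingale, and $\mathbb EY_K\le\widehat V_K(z_0)$.

Fix $k<\tau$, and write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the past. Define
$$U=U_{K-k-1},\qquad g=\mathbb 1_{\mathbb R^n\setminus\mathcal X_S}\,(\mathbb 1_{\mathcal X_G}-U),\qquad x'=c_k+w_k.$$
Then $z_{k+1}=x'+e_k$ and $V_{K-k-1}=U+g$, so
$$Y_k=\mathbb E_k[U(x')+g(x')].\tag{4}$$
Moreover,
$$Y_{k+1}\ge U(x')+g(z_{k+1})-\|A\|\varepsilon\,\mathbb 1\{z_{k+1}\notin\mathcal X_S\}-\|A\||j_{k+1}|.\tag{5}$$
Indeed, if $z_{k+1}\notin\mathcal X_S$, then $Y_{k+1}=U(z_{k+1})+g(z_{k+1})$. Otherwise $g(z_{k+1})=0$, and either $Y_{k+1}=U(x'+j_{k+1})$, or $k+1=K$ and $Y_{k+1}=U=0$. In each case, Eq. (5) follows from the Lipschitz bound on $U$.

Let $\pi_k=\mathbb P_k(z_{k+1}\notin\mathcal X_S)$, so that $\pi_k\ge p_*$. Let $\tilde g$ be the positive or the negative part of $g$. Denote by $\mu\le\mu'$ the two numbers $\mathbb E_k\tilde g(x')$ and $\mathbb E_k\tilde g(z_{k+1})$. Since $\tilde g\le1$ vanishes on $\mathcal X_S$, we have $\mu\le\pi_k$. Lemma 2(iii), applied with the shift $e_k$ or $-e_k$, gives
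$$\mu'-\mu\le(e^{\ell\varepsilon}-1)\mu+e^{\ell\varepsilon}\varepsilon p_*/\ell\le3\ell\varepsilon\,\pi_k,$$
where we used $\ell\varepsilon\le1$ and $\ell\ge2$. Combining this with Eqs. (4) and (5), we obtain
$$\mathbb E_kY_{k+1}\ge Y_k-(6\ell+\|A\|)\varepsilon\,\pi_k-\|A\|\,\mathbb E_k|j_{k+1}|.$$
The state leaves $\mathcal X_S$ at most once before the scheme stops, so $\mathbb E\sum_{k<\tau}\pi_k\le1$. Summing over $k$ proves the lemma. ∎

**Remark 2 (Stable systems).** If $\sum_{i\ge0}\|A^i\|<\infty$, we may set $x_0=z_0$, never relocate, and round $Az_k+v_k$ to an enabled target. Then $|e_k|\le\delta\sum_i\|A^i\|$, and hence
$$\mathrm{gap}\le(6\ell+\|A\|)\frac\delta\sigma\sum_{i\ge0}\|A^i\|.$$
If the offset bound exceeds $\sigma/\ell$, this inequality is trivial. For other matrices, the offset needs active correction, even when the reference uses all available input.

### 4.2 The Mixing Step

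We control the offset through an auxiliary state $y_k$, a successor $c_k^y\in Ay_k+\mathcal V$, and a weight $t_k\in(0,1]$. Given these, define
$$x_k=z_k+t_k(z_k-y_k),\qquad \bar d_k=\frac{c_k+t_kc^y_k}{1+t_k}.$$
Since $z_k=(x_k+t_ky_k)/(1+t_k)$, linearity of the dynamics and convexity of $\mathcal V$ imply $\bar d_k\in Az_k+\mathcal V$. We can thus choose $a_k\in Act(z_k)$ with $|d_{a_k}-\bar d_k|\le\delta$.

We assign the rounding error to the auxiliary state by putting
$$\xi_k=\frac{1+t_k}{t_k}(d_{a_k}-\bar d_k),\qquad\tilde y_{k+1}=c_k^y+w_k+\xi_k.$$
Substitution gives $c_k+w_k=z_{k+1}+t_k(z_{k+1}-\tilde y_{k+1})$ and $\bar d_k-c_k=t_k(c_k^y-\bar d_k)$. Therefore,
$$|\xi_k|\le2\delta/t_k,\qquad|e_k|\le\delta+t_k|c_k^y-\bar d_k|,\tag{6}$$
$$j_{k+1}=t_{k+1}(z_{k+1}-y_{k+1})-t_k(z_{k+1}-\tilde y_{k+1}).\tag{7}$$
It remains to keep the auxiliary state bounded, despite the disturbances $\xi_k$, with few relocations.

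## 5. Horizon-Free Bounds on the Optimality Gap

### 5.1 Arbitrary Linear Dynamics

**Theorem 1 (Polynomial bound).** *For every system as in Sect. 2.1 that satisfies Assumption 1, and every abstraction of resolution $\delta$,*
$$\mathrm{gap}\le120\,\ell^4\,(\ell+10\|A\|)\,\frac\delta\sigma.$$

*Proof.* Let $\sigma=1$. We may assume $\delta\le1/(20\ell^5)$, as the bound is otherwise trivial. Set $H=\lceil8\ell^4\rceil\le9\ell^4$.

Let $p$ be the infimum, over all initial states in $\mathcal X_S$ and all controllers, of the probability of leaving $\mathcal X_S$ within $2H$ steps. By Lemma 2(ii), $p\ge p_*$. Enabled targets are feasible successors, so the state $z_k$ of any tracking scheme is a controlled trajectory of the system. Conditioning at multiples of $2H$ gives $\mathbb P(\tau>2Hm)\le(1-p)^m$, and thus
$$\mathbb E\tau\le2H/p.\tag{8}$$

**Short lifetimes.** Suppose $p\ge1/14$. Take $x_k=z_k$ and round $c_k$ to an enabled target. Then $|e_k|,|j_k|\le\delta$ and $\mathbb E\tau\le252\ell^4$, so the claim follows from Lemma 3. From now on, assume $p<1/14$.

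**Construction of the auxiliary state.** Fix a state $y^*\in\mathcal X_S$ and a controller that, started at $y^*$, leaves $\mathcal X_S$ within $2H$ steps with probability at most $2p$. To *launch a copy* means to start this controller at $y^*$ with an empty history.

We maintain an old and a new copy, with states $y_k^0,y_k^1\in\mathcal X_S$ and noiseless successors $c_k^0,c_k^1\in\mathcal D$. Both are launched at time zero. With $\lambda_k=(k\bmod H)/H$, we apply the mixing step to
$$t_k=t=18\ell^3\delta\le1,\qquad y_k=(1-\lambda_k)y_k^0+\lambda_ky_k^1,\qquad c_k^y=(1-\lambda_k)c_k^0+\lambda_kc_k^1.$$
By convexity, $c_k^y\in Ay_k+\mathcal V$. Both copies are driven by the same shifted noise:
$$\tilde y^i_{k+1}=c^i_k+w_k+s_k,\qquad s_k=\xi_k-(c_k^1-c_k^0)/H.$$
The shift is determined before $w_k$ is drawn. It is chosen so that
$$(1-\lambda_k-1/H)\,\tilde y^0_{k+1}+(\lambda_k+1/H)\,\tilde y^1_{k+1}=\tilde y_{k+1}.\tag{9}$$

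If $k+1<\tau$, we update the copies as follows.

1. A copy with $\tilde y^i_{k+1}\in\mathcal X_S$ continues from that state. Otherwise, it *fails* and is replaced by a freshly launched copy.
2. If $H$ divides $k+1$, the old copy has weight zero in Eq. (9) and is discarded. The new copy becomes the old one, and we launch a new copy with weight zero.

No copy runs for more than $2H$ steps.

**Size of the offsets and relocations.** Put $b=1/(\ell\sqrt{2H})$. Eq. (6) and $H\le9\ell^4$ give $|\xi_k|\le1/(9\ell^3)\le b/2$. Since $H\ge8\ell^4$, we also have $|c_k^1-c_k^0|/H\le L/H\le b/2$. Thus $|s_k|\le b$.

Both $c_k^y$ and $\bar d_k$ lie in the convex hull of $\mathcal D$. By Eq. (6),
$$|e_k|\le\delta+tL\le19\ell^4\delta\le1/\ell.\tag{10}$$

If no copy fails at step $k$, Eq. (9) gives $y_{k+1}=\tilde y_{k+1}$, so $j_{k+1}=0$ by Eq. (7). If copy $i$ fails, then $z_{k+1}\in\mathcal X_S$ and
$$|\tilde y^i_{k+1}-y^*|\le|c_k^i+s_k-d_{a_k}|+|z_{k+1}-y^*|\le2L+b\le2\ell.$$
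Hence $|j_{k+1}|\le2\ell t$ at any step with a failure. Also, $|j_0|\le tL$.

**Number of failures.** Condition on the history at the launch of a copy. Its next $2H$ noise values are $w_k+s_k$, where we extend the shifts by zero once the copy or the scheme has stopped. Lemma 2(iii) applies with $\varsigma=b\sqrt{2H}=1/\ell$. The copy therefore fails with conditional probability at most
$$e\,(2p+p_*/\ell^2)\le7p.$$

Let $N\le2K$ be the total number of failures. There are at most $2+\tau/H+N$ launches, each at a stopping time. Summing the conditional bounds and using Eq. (8), we get
$$\mathbb EN\le7p\,(2+2/p+\mathbb EN).$$
As $7p<1/2$, this implies $\mathbb EN\le30$. Consequently,
$$\mathbb E\sum_{k<\tau}|j_k|\le31\cdot2\ell t=1116\,\ell^4\delta.$$
Together with Eq. (10), Lemma 3 bounds the gap by $(114\ell+1135\|A\|)\ell^4\delta$, which proves the theorem. ∎

The proof never needs the value of $p$. Copies fail at a rate of order $p$ per block, while no controller survives more than order $1/p$ blocks in expectation.

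### 5.2 The Optimal Rate for Recoverable Safe Regions

For fixed geometry and small noise, Theorem 1 gives the rate $\delta/\sigma^6$. A controllability condition improves this to $\delta/\sigma^2$.

**Definition 3 (Recoverable set).** A compact set $\mathcal K$ is *recoverable* if there is an equilibrium $\bar x=A\bar x+\bar v$ with $\bar v\in\operatorname{int}\mathcal V$ to which the noiseless system can steer every point of $\mathcal K$ in finitely many steps. The steering trajectories may cross obstacles.

A controllable linear system whose eigenvalues have modulus at most one can be steered to the origin from every state, using inputs in any given neighborhood of zero (Sontag, 1984). For such matrices $A$, every compact set is thus recoverable once an equilibrium with an interior input exists. This includes the double-integrator UAV dynamics of Badings et al. (2023). Definition 3 also allows unstable matrices.

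**Theorem 2 (Optimal rate).** *Fix $A$, $\mathcal V$, a recoverable compact set $\mathcal K$, and $\kappa>0$. There is a constant $C=C(A,\mathcal V,\mathcal K,\kappa)$ with the following property. Let $\mathcal X_S\subseteq\mathcal K$, let Assumption 1 hold with $\sigma\le1$, and suppose that*
$$\mathbb P(|w|>\rho)\le2e^{-\rho^2/(\kappa\sigma)^2}\quad\text{for all }\rho\ge0.$$
*Then every abstraction of resolution $\delta$ satisfies $\mathrm{gap}\le C\delta/\sigma^2$.*

The proof is in Appendix A. It uses the mixing step with a variable weight, which rises after a large noise value and decays otherwise.

### 5.3 Consequences for Interval MDPs

Badings et al. (2023) replace the unknown transition probabilities by confidence intervals. They compute a robust value $\underline V_K$ and an optimistic value $\overline V_K$ on the resulting interval MDP. Their algorithm reports unsatisfiability when $\overline V_K$ is below the required threshold $\eta$. This excludes only policies of the abstraction. Our bounds yield a test that excludes all controllers.

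**Corollary 1.** *Assume the hypotheses of Theorem 1 or 2, and let $\Delta$ be the corresponding bound. On the event that all intervals contain the true transition probabilities,*
$$\underline V_K\le V_K\le\overline V_K+\Delta\qquad\text{for all }K\in\mathbb N\cup\{\infty\}.$$
*On this event, if $\overline V_K(x_0)+\Delta<\eta$, then no controller of the system meets the threshold.*

*Proof.* On this event, $\underline V_K\le\widehat V_K\le\overline V_K$. Moreover, $\widehat V_K\le V_K\le\widehat V_K+\Delta$. ∎

Since our noise has full support, regions that receive no samples must keep a positive upper confidence bound for this event to hold.

## 6. Lower-Bound Examples

In all examples, $K=\infty$, the regions are the cubes of the grid $h\mathbb Z^n$ with $1/h\in\mathbb N$, and the targets are their centers. We ignore region boundaries, which have probability zero.

**Example 1 (Theorem 2 is sharp in every dimension).** Let $A=0$, $w\sim\mathcal N(0,\sigma^2I)$, $\mathcal X=[-2,2]^n$, and
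$$\mathcal V=[-1,0]\times[-1,1]^{n-1},\qquad\mathcal X_S=(-1,1)\times(-2,2)^{n-1},\qquad\mathcal X_G=[1,2]\times(-2,2)^{n-1}.$$
The hypotheses of Theorem 2 hold, with $\delta=h\sqrt n/2$. Put $g(d)=\mathbb P(d+w\in\mathcal X_G)$ and $\pi(d)=\mathbb P(d+w\notin\mathcal X_S)$. Always aiming at $0$ succeeds with probability $g(0)/\pi(0)$, which tends to $1/2$ as $\sigma\to0$.

Every enabled target has first coordinate at most $-h/2$. A Gaussian gives a symmetric interval the most mass when centered at zero, so $\pi(d_a)\ge\pi(0)$. The same fact and a comparison of densities on $[1,2]$ give $g(d_a)\le e^{-h/(2\sigma^2)}g(0)$. The abstract value is at most the largest ratio $g(d_a)/\pi(d_a)$ over enabled actions. For all sufficiently small $\sigma$, we conclude that
$$\mathrm{gap}\ge\tfrac13\big(1-e^{-h/(2\sigma^2)}\big).$$

**Example 2 (Linearity cannot be dropped).** Fix $n$, let $w\sim\mathcal N(0,\sigma^2I)$, and let $\sigma\to0$ through powers of $1/16$. Tile $[0,1]^n$ by cubes of side $\sqrt\sigma$. Select distinct cubes $Q_0,\dots,Q_{2m}$, where $m=\sigma^{-n/2}/4$. The safe region is $Q_1\cup\dots\cup Q_{2m-1}$ and the goal is $Q_{2m}$.

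Replace $Ax$ by the following piecewise constant drift $F(x)$. Split $Q_i$ into two halves along the first coordinate. The upper half is mapped to the center of $Q_{i+1}$, and the lower half to the center of $Q_{i-1}$. Take $\mathcal V=[-\sigma,0]\times[-\sigma,\sigma]^{n-1}$ and $h=\sigma^{1+n/4}$, so that $\delta=h\sqrt n/2$. Start in the upper half of $Q_{m-1}$.

Until a noise value exceeds $\sqrt\sigma/4$ in norm, the cube index performs a nearest-neighbor walk, starting from $m$ at time one. With input zero, this walk is fair. Under any abstract policy, each step goes up with conditional probability at most $1/2-\Omega(\sigma^{n/4})$.

In both cases, the expected duration is $O(m^2)$. A large noise value has probability $e^{-\Omega(1/\sigma)}$ per step, so one occurs with total probability $o(1)$. Since $m\sigma^{n/4}\to\infty$, the gambler's ruin bounds give $V_\infty\ge1/2-o(1)$ and $\widehat V_\infty=o(1)$. A bound $C_n\delta/\sigma^c$ that covers such drifts therefore requires $c\ge1+n/4$.

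**Example 3 (The noise assumption cannot be dropped).** Let $n=1$ and $A=0$, with $w$ uniform on $[-1,1]$. Take $\mathcal X_S=(-2,1)$, $\mathcal X_G=[1,2]$, and $\mathcal V=[-1,h/4]$. Always aiming at $h/4$ succeeds almost surely. All enabled targets are at most $-h/2$, so no abstract policy reaches the goal. The gap equals one at the arbitrarily small resolution $3h/4$.

## 7. Related Work

**Abstraction errors.** The abstraction and its soundness are due to Badings et al. (2023), and Nazeri et al. (2025) extend the approach to nonlinear systems. Classical grid error bounds grow linearly with the horizon (Abate et al., 2010; Soudjani & Abate, 2013). Gracia and Lahijanian (2026a, 2026b) prove asymptotic optimality under refinement for certain uncertain-MDP abstractions. Our concern is an explicit rate that is uniform over horizons.

**Infinite horizons.** Tkachev and Abate (2014) reduce infinite-horizon problems to finite ones, and Tkachev et al. (2017) treat controlled processes. The reduction involves the time scale $m/(1-\rho)$, where $\rho<1$ is the largest probability of surviving $m$ steps. This quantity is at least the expected exit time. It is exponential in $1/\sigma^2$ in Example 1, whereas Theorem 1 is always polynomial.

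**Perturbation of finite models.** Entrywise relative perturbation bounds for finite Markov models avoid dependence on time (O'Cinneide, 1993; Solan, 2003). Their constants grow with the number of states, which for a grid is exponential in the dimension.

**Simulation relations and interpolation.** Tracking a reference driven by the same noise, as in Remark 2, is standard for approximate simulation relations (Haesaert et al., 2017; Haesaert & Soudjani, 2021). There, offsets are absorbed by modifying the goal and critical regions, and coupling failures are charged per step. Lemma 3 instead compares values for the same regions.

Convex decompositions of the state and contractive sets are established tools in deterministic constrained control (Blanchini, 1999; Nguyen et al., 2013). The mixing step and Appendix A borrow these ideas. To our knowledge, the fading construction and its comparison with the optimal survival rate are new.

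**Changes of measure.** The one-step form of Eq. (3) is a shift Harnack inequality (Wang, 2014), and its link to curvature bounds is studied by Altschuler and Chewi (2024). The extension to adapted shifts is the usual composition argument for Rényi divergences (Mironov, 2017).

## 8. Concluding Remarks and Future Work

For linear dynamics, convex inputs, bounded safe regions, and semi-log-convex noise, a resolution of polynomial size makes the target-point abstraction nearly optimal for all horizons at once. The degree of the polynomial does not depend on the dimension.

**The exponent for general systems.** Theorem 2 and Example 1 determine the rate under recoverability and sub-Gaussian noise. Without these conditions, our results place the exponent of $1/\sigma$ between $2$ and $6$. We do not know its exact value.

**Model size and sampling.** A grid of polynomial mesh width still has exponentially many regions in the dimension. Our bounds also concern only the discretization error. They do not bound the statistical width $\overline V_K-\underline V_K$, which can depend on the horizon.

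## Appendix A. Proof of Theorem 2

Translate states and inputs so that $\bar x=0$ and $\bar v=0$. Constants in this proof depend only on $A$, $\mathcal V$, $\mathcal K$, and $\kappa$.

**A contractive set.** The set of states that can be steered to zero is open. Indeed, inputs steering $x$ to zero in $m$ steps take $x+u$ to $A^mu$. For small $u$, the further input $-A^{m+1}u$ belongs to $\mathcal V$.

By compactness, some polytope $P$ with steerable vertices contains $\mathcal K\cup\{0\}$ in its interior. Choose $\mu\in(0,1)$ with $\mathcal K\subseteq\mu^2P$. For each vertex $p_{i,0}$, fix a steering trajectory $p_{i,0},\dots,p_{i,m}=0$ with inputs $v_{i,j}$, padding with zeros to a common length $m\ge1$. Define
$$\lambda=\mu^{1/m},\qquad\mathcal Y=\operatorname{conv}\{\lambda^{m-j}p_{i,j}\}_{i,j}.$$
For $j<m$, the input $\lambda^{m-j}v_{i,j}\in\mathcal V$ takes $\lambda^{m-j}p_{i,j}$ into $\lambda\mathcal Y$. For $j=m$, the input zero does so. By convexity, every $y\in\mathcal Y$ has a successor
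$$c(y)\in(Ay+\mathcal V)\cap\lambda\mathcal Y,$$
which we select measurably. Also, $\mathcal K\subseteq\mu^2P\subseteq\lambda\mathcal Y$.

Choose $0<r\le R$ such that $\mathcal Y$ contains the centered ball of radius $r$, and both $\mathcal Y$ and $A\mathcal Y+\mathcal V$ lie in the centered ball of radius $R$. The gauge $\gamma(y)=\inf\{s>0:y\in s\mathcal Y\}$ is sublinear and satisfies $\gamma(y)\le|y|/r$. Set
$$\omega=\frac{1-\lambda}4,\qquad\nu=\frac{2\omega}{1+R/r},\qquad\Gamma=\frac{3R}{(1-\lambda)r},\qquad t_0=\frac{2\delta}{\omega r}.$$
Further, put $\beta_1=(\omega r/\kappa)^2$, $\beta_2=2R+2$, and $M=\Gamma^{2\beta_2^2/\beta_1}$. Note that $\ell\le\beta_2/\sigma$.

We may assume that $\delta/\sigma^2$ is small enough to ensure
$$Mt_0\le1,\qquad\varepsilon:=\delta+2RMt_0\le\sigma/\ell.$$
Otherwise, the theorem holds by enlarging $C$.

**The tracking scheme.** We apply the mixing step with $c_k^y=c(y_k)$, starting from $y_0=z_0$ and weight $t_0$. We maintain $y_k\in\mathcal Y$ and $t_0\le t_k\le Mt_0$. By Eq. (6), $|\xi_k|\le\omega r$ and $|e_k|\le\varepsilon$. Moreover,
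$$|\tilde y_{k+1}-z_{k+1}|=|c_k^y+\xi_k-d_{a_k}|\le3R.$$

After observing $w_k$, propose the weight and state
$$t^+=\begin{cases}\max\{t_0,\,t_k/(1+\nu)\}&\text{if }|w_k|\le\omega r,\\ \Gamma t_k&\text{otherwise,}\end{cases}\qquad y^+=z_{k+1}+\frac{t_k}{t^+}(\tilde y_{k+1}-z_{k+1}).$$
We claim that $y^+\in\mathcal Y$ whenever $z_{k+1}\in\mathcal X_S$. In the first case, $\gamma(\tilde y_{k+1})\le\lambda+2\omega=1-2\omega$ and $1\le t_k/t^+\le1+\nu$. Thus
$$\gamma(y^+)\le(1+\nu)(1-2\omega)+\nu R/r\le1.$$
In the second case, $\gamma(y^+)\le\lambda+3R/(r\Gamma)=1$.

Suppose $k+1<\tau$. If $t^+\le Mt_0$, we accept the proposal, and Eq. (7) gives $j_{k+1}=0$. Otherwise, we *reset* to $t_{k+1}=t_0$ and $y_{k+1}=z_{k+1}$. In that case, $|j_{k+1}|\le3RMt_0$.

**Number of resets.** Let $a=\beta_1/(2\sigma^2\log\Gamma)$. The tail assumption gives $\mathbb P(|w|>\omega r)\le2e^{-\beta_1/\sigma^2}$. Hence there is a constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,
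$$(1+\nu)^{-a}\le\tfrac12,\qquad\Gamma^a\,\mathbb P(|w|>\omega r)\le\tfrac12.$$
For such $\sigma$, the potential $\psi_k=(t_k/t_0)^a\ge1$ satisfies
$$\mathbb E_k\big[(t^+/t_0)^a\big]\le(1+\psi_k/2)+\psi_k/2=\psi_k+1.$$
Since $\psi_0=1$ and each reset lowers the proposed potential by at least $M^a-1$, the number $N$ of resets obeys $(M^a-1)\,\mathbb EN\le\mathbb E\tau$.

By Lemma 2(ii), $\mathbb E\tau\le e^{\ell^2/2}$. By construction, $M^a=e^{\beta_2^2/\sigma^2}\ge e^{\ell^2}$. Therefore $\mathbb EN\le1$.

**Conclusion.** Since $j_0=0$, Lemma 3 gives, for $\sigma\le\sigma_0$,
$$\mathrm{gap}\le\frac{(6\ell+\|A\|)\varepsilon+3\|A\|RMt_0}{\sigma}\le\frac{C\delta}{\sigma^2}.$$
For $\sigma_0<\sigma\le1$, the quantity $\ell$ is bounded by a constant, and the claim follows from Theorem 1. ∎
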